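# ERROR CRITERIA FOR THE CONTINUOUS KIEFER-WOLFOWITZ PROCEDURE UNDER PREDICTABILITY CONDITIONS ON MONOMIALS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sakrison [14] applied a continuous version of the Kiefer-Wolfowitz procedure [5] to the following problem: from one record of bounded ergodic processes $S_t,F_{1,t},\dots,F_{k,t}$, find the filter coefficients which minimize

$$M(x_1,\dots,x_k)=E\{W(S_t-x_1F_{1,t}-\cdots-x_kF_{k,t})\}.$$

He obtained a mean square error of order $1/t$ under two main restrictions. The error criterion $W$ is a strongly convex polynomial, and each monomial in the signals, up to twice the degree of $W$, has correlation $O(\rho^{-2})$ with every functional of the record ending $\rho$ time units earlier. Since the signals are bounded, one might expect to remove the first restriction by imposing the second on all monomials. We determine exactly how far this can be done.

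Let $W$ be strongly convex, with its minimum at zero and a Lipschitz derivative. The answer depends on how the constant in $O(\rho^{-2})$ may grow with the degree of the monomial. The rate $1/t$ can be guaranteed if and only if $W$, on an interval $(-B,B)$ of possible errors, is the restriction of

- a polynomial, when the constants are arbitrary;
- an entire function, when they may grow at any geometric rate;
- a function holomorphic in the circular lens with vertices $\pm B$ and vertex angle $45^\circ$, when they are bounded.

Sakrison's own procedure attains the positive statements. The negative ones hold for every estimator, even one which sees all the signals. In the first case any non-polynomial $W$ allows arbitrarily slow convergence, for signals all of whose cumulant functions have bounded support. For each fixed geometric rate we also characterize the criteria allowing the rate $t^{-\kappa}$, $0<\kappa\le1$. Two further results give minimax rates under the same kind of hypothesis. Huber's criterion plus a quadratic has minimax error of order $(\log t)^{-2}$, and for polynomial criteria the best constant in front of $1/t$ grows exponentially with the degree.

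Later treatments of stochastic approximation with dependent noise, such as [7], [12], [13] and the finite-time bounds of Chandak et al. [2], place their hypotheses on the disturbance itself or assume a mixing property which the disturbance inherits. They do not address what follows from hypotheses on polynomials of the signals, such as Sakrison's or the cumulant conditions of Brillinger [1]. The closest negative results known to us concern the logarithmic stability of the Hausdorff moment problem [4], [15].

Several of our tools are borrowed. The duality between polynomial approximation and matching of moments was used for lower bounds by Lepski, Nemirovski and Spokoiny [8], and such duality is combined with complex analysis by Polyanskiy and Wu [11]. The one-variable content of Lemma 4 is of the type developed by Walsh [17]. Lemma 1 uses a perturbed Lyapunov function [6] and the doubling argument of Peligrad and Utev [10]. Superposing examples to get a single slow one is a familiar device; see Devroye [3].

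**2. Notation and description of the filter problem.** The process $Z_t=(S_t,\mathbf F_t)$ takes values in the cube $Q=[-1,1]^{k+1}$, whose points we write as $(z_0,\mathbf f)$. Put

$$Y_t(\mathbf x)=W(S_t-(\mathbf x,\mathbf F_t)),\qquad \mathbf G_{\mathbf x}(z_0,\mathbf f)=-\mathbf f\,W'(z_0-(\mathbf x,\mathbf f)),$$

so that $\operatorname{grad}M(\mathbf x)=E\{\mathbf G_{\mathbf x}(Z_t)\}$. The search is confined to $A=\prod[a_i,b_i]$. The minimum point $\boldsymbol\theta$ of $M$ will lie in the nonempty open box $\Theta=\prod(a_i+2\delta,b_i-2\delta)$, where $\delta>0$. Let

$$B_{\mathbf x}=1+\textstyle\sum|x_i|,\qquad B=\sup_\Theta B_{\mathbf x}.$$

Then $B_{\mathbf x}<B$ on $\Theta$. Fix $c_0>0$ and $H\ge c_0+\max_AB_{\mathbf x}$.

The procedure of [14] starts at any point of $A$ and can be written

$$\begin{aligned} dX_{i,t}/dt&=-a(t)(y_i+n_i),\\ y_i&=c(t)^{-1}[Y_t(\mathbf X_t+c(t)\mathbf e_i)-Y_t(\mathbf X_t-c(t)\mathbf e_i)],\\ n_i&=\chi_i^+(X_{i,t})(y_i^2/\epsilon_y-y_i)-\chi_i^-(X_{i,t})(y_i^2/\epsilon_y+y_i).\end{aligned}\tag{1}$$

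Here $\chi_i^+$ and $\chi_i^-$ are Lipschitz functions with values in $[0,1]$. They equal 1 at $b_i$ and $a_i$ respectively, and vanish at points of $[a_i,b_i]$ at distance $\delta$ or more from these endpoints. The term $n_i$ keeps $\mathbf X_t$ in $A$. We write $b(t)=E\|\mathbf X_t-\boldsymbol\theta\|^2$. An *estimator* is any family $\hat{\boldsymbol\theta}_t$ of measurable, possibly randomized, functions of $(Z_\tau)_{0\le\tau\le t}$.

For a bounded function $g$ on $Q$ let

$$p_g(\rho)=\big\|E\{g(Z_\rho)\mid Z_\tau,\ \tau\le0\}-E\{g(Z_0)\}\big\|_{L^2}.$$

If $D$ is a nonconstant monomial and $\sigma_D\le1$ is the standard deviation of $D(Z_0)$, Sakrison's condition on $D$ is equivalent to $p_D(\rho)\le K_2\sigma_D\rho^{-2}$ for large $\rho$.

Finally we describe some regions of the complex plane. Fix $R\ge1$. Let $h$ be the bounded harmonic function on $\{|z|<R\}\setminus[-1,1]$ with boundary values 0 on the segment and 1 on the circle, the points $\pm1$ being excepted when $R=1$. Set $h=0$ on the segment, and put

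$$\Lambda_R(\omega)=\{|z|<R:\ h(z)<\omega\},\qquad0<\omega<1.$$

These regions are explicit; see [9], Chapter VI, for the mappings involved. The Jacobi function $\operatorname{sn}$ of modulus $R^{-2}$, with imaginary period $4id$, maps the strip $|\operatorname{Im}\zeta|<d$ onto $|z|<R$, and $h(\operatorname{sn}\zeta)=|\operatorname{Im}\zeta|/d$.

- For $R=1$ the map is $\tanh$ and $d=\pi/4$. It is one-to-one on the strip, and $\Lambda_1(\omega)$ is the lens with vertices $\pm1$, vertex angle $\pi\omega$ and half-height $\tan(\pi\omega/4)$.
- For $R>1$ it has a real period $4\varpi$. Two points of the strip have the same image exactly when they are related by the group generated by $\zeta\mapsto\zeta+4\varpi$ and $\zeta\mapsto2\varpi-\zeta$.

Since $h$ is subharmonic in the disc, the maximum principle gives

$$h(rz)\le h_r\,h(z),\qquad h_r=\max_{|z|\le rR}h(z)<1,\qquad0<r<1.\tag{2}$$

In particular $\Lambda_R(\omega)$ is star-shaped. We say that $W$ *extends to* $r\Lambda_R(\omega)$ if some holomorphic function on that region agrees with $W$ on $(-r,r)$.

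**3. Convergence theorems and their converses.** We use the following conditions, of which (i) and (iv) are in force throughout.

(i) $W$ is continuously differentiable, $W'(0)=0$, $W(e)-\frac12\mu e^2$ is convex, and $W'$ has Lipschitz constant $L$ on $[-H,H]$. Here $0<\mu\le L$.

(ii) $Z_t$ is measurable, strictly stationary and ergodic, $\operatorname{Var}\{(\mathbf u,\mathbf F_t)\}\ge\lambda\|\mathbf u\|^2$ for all $\mathbf u$, and $\boldsymbol\theta\in\Theta$. Here $\lambda$ is fixed, with $0<\lambda\le1/(48kH^2)$.

(iii) For every nonconstant monomial $D$ and all $\rho\ge1$,

$$p_D(\rho)\le\sigma_D\,R^{\deg D}\varphi(\rho),$$

where $\varphi$ is a given positive nonincreasing function.

(iv) $a(t)=a_0/(t+1)$ and $c(t)=c_0/(t+1)^\gamma$, with $a_0\mu\lambda\ge1$ and $\gamma\ge\frac12$, and $0<\epsilon_y\le\delta\mu\lambda$.

THEOREM 1. *If $W$ agrees with a polynomial on $(-B,B)$, then $b(t)=O(1/t)$ for every process which satisfies* (ii) *and has $p_D(\rho)=O(\rho^{-2})$ for each monomial $D$.*

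*If it does not, then for every estimator and every positive function $r(t)\to0$ there is a process satisfying* (ii) *for which*

$$\limsup_{t\to\infty}P\{\|\hat{\boldsymbol\theta}_t-\boldsymbol\theta\|>r(t)\}\ge1/60,$$

*although each $p_D(\rho)$ vanishes for large $\rho$ and the cumulant functions of each order have bounded support in the time differences.*

THEOREM 2. *Let $R\ge1$, $0<\kappa\le1$ and $\varphi(\rho)=K\rho^{-\beta}$, with $K>0$ and $\beta>\frac12$. The following are equivalent.*

(a) *$W$ extends to $B\Lambda_R(\kappa/(2\beta))$.*

(b) *For every process satisfying* (ii) *and* (iii), *$b(t)=O(t^{-\kappa})$.*

(c) *There is an estimator such that, for every process satisfying* (ii) *and* (iii), *$t^{\kappa/2}\|\hat{\boldsymbol\theta}_t-\boldsymbol\theta\|$ is bounded in probability as $t\to\infty$.*

Some comments may help before the proofs. The constants implied by $O$ may depend on the process, and the unfavorable processes depend on the estimator. The upper limit on $\lambda$ only makes the class wide enough to contain our examples. Every nonsingular covariance matrix meets the variance requirement for some such $\lambda$.

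The lens of angle $45^\circ$ is the case $R=1$, $\beta=2$, $\kappa=1$. For $R>1$ the maximum principle gives $h(z)\le\log|z+\sqrt{z^2-1}|/\log R$, so the regions $\Lambda_R(\omega)$ exhaust the plane as $R\to\infty$. This gives the statement about entire functions in Section 1.

Both directions of the theorems are governed by one quantity. For a real polynomial $P=\sum_DP_DD$, let $[P]=\sum|P_D|R^{\deg D}$, the constant term being omitted from this sum. For $\epsilon\ge0$ and $n\le\infty$ define

$$\|g\|_{\epsilon,n}=\inf_{\deg P\le n}\Big\{\sup_Q|g-P|+\epsilon[P]\Big\},\qquad\Delta_{\mathbf x}(\epsilon,n)=\max_i\|G_{\mathbf x,i}\|_{\epsilon,n},$$

and write $\Delta_{\mathbf x}(\epsilon)=\Delta_{\mathbf x}(\epsilon,\infty)$. Since $p_g\le\sup|g|$, Condition (iii) and the triangle inequality give

$$p_{G_{\boldsymbol\theta,i}}(\rho)\le\Delta_{\boldsymbol\theta}(\varphi(\rho)),\qquad p_{f_if_j}(\rho)\le R^2\varphi(\rho),\qquad\rho\ge1.\tag{3}$$

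In the four lemmas below, constants do not depend on the process, and depend on $W$ only through $\mu$ and $L$.

LEMMA 1. *Assume* (ii). *Let $J\ge1$, and suppose that $p_g(\rho)\le J\psi(\rho)$ for $\rho\ge1$ whenever $g$ is a component of $\mathbf G_{\boldsymbol\theta}$ or a product $f_if_j$. Then for $t\ge2$:*

- *$b(t)\le CJ^2/t$ if $\psi(\rho)=\rho^{-\alpha}$ with $\alpha>\frac12$;*
- *$b(t)\le CJ^2\psi(t)^2$ if $\psi(\rho)=\rho^{-\alpha}$ with $0<\alpha<\frac12$, or if $\psi(\rho)=\log^{-s}(1+\rho)$ with $s>0$.*

PROOF. Put $\mathbf u=\mathbf X_t-\boldsymbol\theta$ and $\boldsymbol\xi_t=2\mathbf G_{\boldsymbol\theta}(Z_t)$, so that $E\boldsymbol\xi_t=0$. By (i), $|y_i|\le2LH$ and $|y_i-2G_{\mathbf X_t,i}(Z_t)|\le Lc(t)$. Also

$$\|\mathbf G_{\mathbf X_t}-\mathbf G_{\boldsymbol\theta}\|\le kL\|\mathbf u\|,\qquad(\mathbf u,\mathbf G_{\mathbf X_t}-\mathbf G_{\boldsymbol\theta})\ge\mu(\mathbf u,\mathbf f)^2.$$

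Where $\chi_i^\pm\ne0$ we have $\pm u_i\ge\delta$. As $y^2/\epsilon_y\pm y\ge-\epsilon_y/4$, it follows that $|n_i|\le C|u_i|$ and $u_in_i\ge-\epsilon_yu_i^2/(4\delta)$. Thus (1) takes the form $\mathbf u'=-a(t)(\boldsymbol\xi_t+\mathbf v_t)$, with

$$\|\mathbf v_t\|\le C(\|\mathbf u\|+c(t)),\qquad(\mathbf u,\mathbf v_t)\ge2\mu(\mathbf u,\mathbf F_t)^2-\tfrac14\mu\lambda\|\mathbf u\|^2-Cc(t)\|\mathbf u\|.\tag{4}$$

Let $\Sigma=E\{\mathbf F_t\mathbf F_t^{\mathsf T}\}\ge\lambda I$, and define

$$\boldsymbol\Xi_t=\int_0^t\boldsymbol\xi_\tau\,d\tau,\qquad\Gamma_t=\int_0^t(\mathbf F_\tau\mathbf F_\tau^{\mathsf T}-\Sigma)\,d\tau,\qquad N_t=\frac{\|\boldsymbol\Xi_t\|+\|\Gamma_t\|}{t+1}+c(t),$$

$$V_t=\|\mathbf u+a(t)\boldsymbol\Xi_t\|^2+4\mu a(t)(\mathbf u,\Gamma_t\mathbf u).$$

For almost all $t$,

$$V'=2(\mathbf u+a\boldsymbol\Xi,\,a'\boldsymbol\Xi-a\mathbf v)+4\mu a\{(\mathbf u,\mathbf F)^2-(\mathbf u,\Sigma\mathbf u)\}+4\mu a'(\mathbf u,\Gamma\mathbf u)+8\mu a(\mathbf u',\Gamma\mathbf u).$$

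When (4) is inserted, the terms in $(\mathbf u,\mathbf F)^2$ cancel. Using $\|\mathbf u\|\le C$ and $\|\mathbf u'\|\le C/(t+1)$, we obtain

$$(t+1)V'\le-\tfrac72a_0\mu\lambda\|\mathbf u\|^2+C(N_t\|\mathbf u\|+N_t^2),\qquad\big|V-\|\mathbf u\|^2\big|\le C(N_t\|\mathbf u\|+N_t^2).$$

By (iv), therefore, $(t+1)V'+2V\le CN_t^2$. Also $\|\mathbf u\|^2\le2V+CN_t^2$. Integrating the derivative of $(t+1)^2V$ gives

$$b(t)\le C\,EN_t^2+\frac C{(t+1)^2}\Big(1+\int_0^t(\tau+1)EN_\tau^2\,d\tau\Big).\tag{5}$$

For $g$ as in the statement, let $\sigma(t)$ be the standard deviation of $\int_0^tg(Z_\tau)d\tau$, and let $I(t)=\int_0^tp_g(\rho)d\rho$. Conditioning the integral over $[t,2t]$ on the record up to time $t$ gives

$$\sigma(2t)^2\le2\sigma(t)^2+2\sigma(t)I(t)\le2(\sigma(t)+I(t))^2.$$

Since $\sigma(t)\le Ct$, iteration yields

$$t^{-1/2}\sigma(t)\le C+\sum_{j\ge1,\ 2^j\le t}(2^{-j}t)^{-1/2}I(2^{-j}t),\qquad t\ge1.$$

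We may assume $\alpha<1$, and then $I(t)\le CJt\psi(t)$ for $t\ge1$. The sum is at most $CJ$ when $\alpha>\frac12$, and at most $CJt^{1/2}\psi(t)$ in the other cases. (In the logarithmic case, split it at $2^j=t^{1/2}$.) So $EN_t^2$ is at most $CJ^2/(t+1)$ or $CJ^2\psi(t+1)^2$ respectively, and (5) completes the proof. ∎

We turn to the examples. Put $w=\mu/(8kLH^2)$, so that $w\le\frac18$.

LEMMA 2. *Let $\mathbf x\in A$. For any $\epsilon$ and $n$ there are probability measures $\nu^0,\nu^1$ on $Q$ with*

$$\int\mathbf G_{\mathbf x}d\nu^0=0,\qquad\Big\|\int\mathbf G_{\mathbf x}d\nu^1\Big\|\ge w\Delta_{\mathbf x}(\epsilon,n),\qquad\Big|\int D\,d(\nu^1-\nu^0)\Big|\le\epsilon R^{\deg D}\quad(\deg D\le n).$$

*There is also a probability measure $\nu_*$, with mass at least $w$ at $(1,\dots,1)$, such that $\int\mathbf G_{\mathbf x}d\nu_*=0$ and $\int(\mathbf u,\mathbf f)^2d\nu_*\ge(1-w)\|\mathbf u\|^2/(4kH^2)$ for all $\mathbf u$.*

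PROOF. At the two points $(1,\mp\mathbf e_i/(2H))$ the error $z_0-(\mathbf x,\mathbf f)$ is at least $\frac12$. So $\mathbf G_{\mathbf x}$ is there a positive multiple of $\pm\mathbf e_i$, of length at least $\mu/(4H)$. Give each of these $k$ pairs total mass $1/k$. By choosing how the masses are divided, we can make the mean of $\mathbf G_{\mathbf x}$ any vector with components at most $\mu/(4kH)=2wLH$ in modulus.

Now $|G_{\mathbf x,i}|\le LH$ on $Q$. Hence for every probability measure $\nu$ there is a measure $\bar\nu$ of the kind just described such that $\mathbf G_{\mathbf x}$ has mean zero under $w\nu+(1-w)\bar\nu$. Taking for $\nu$ the unit mass at $(1,\dots,1)$ gives $\nu_*$.

Choose $i$ attaining the maximum in $\Delta_{\mathbf x}(\epsilon,n)$. By the Hahn-Banach theorem there is a linear functional on $C(Q)$ which is dominated by the seminorm $\|\cdot\|_{\epsilon,n}$ and equals $\Delta_{\mathbf x}(\epsilon,n)$ at $G_{\mathbf x,i}$. It has norm at most 1, vanishes on constants, and is at most $\epsilon R^{\deg D}$ in modulus on monomials of degree at most $n$. It is therefore the difference of two positive measures of equal mass at most $\frac12$. Adding the same point mass to both, we write it as $\nu'-\nu$ with $\nu,\nu'$ probability measures. Take $\nu^0=w\nu+(1-w)\bar\nu$ and $\nu^1=w\nu'+(1-w)\bar\nu$. ∎

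Let $\bar b(t)$ be the supremum of $b(t)$ over the processes satisfying (ii) and (iii). Let

$$\underline b(t)=\inf_{\hat{\boldsymbol\theta}}\sup E\|\hat{\boldsymbol\theta}_t-\boldsymbol\theta\|^2\le\bar b(t)$$

be the minimax error over the same class.

LEMMA 3. (a) *For each $\boldsymbol\theta_0\in\Theta$ there is $c_1>0$ such that $\underline b(t)\ge c_1\Delta_{\boldsymbol\theta_0}(\varphi(t))^2$ for all $t\ge2$.*

(b) *Let $U\subset\Theta$ be an open ball and let $r(t)>0$. Suppose that $\limsup_{t\to\infty}\Delta_{\mathbf x}(\varphi(t))/r(t)=\infty$ for every $\mathbf x\in U$. Then for every estimator there are a process satisfying* (ii) *and* (iii) *and times $T_j\to\infty$ such that*

$$P\{\|\hat{\boldsymbol\theta}_{T_j}-\boldsymbol\theta\|\ge j\,r(T_j)\}\ge1/60\qquad\text{for all }j.\tag{6}$$

(c) *Suppose instead that $r(t)\to0$ and that $\Delta_{\mathbf x}(0,n)>0$ for all $\mathbf x\in U$ and $n<\infty$. Then for every estimator* (6) *holds, with suitable $T_j\to\infty$, for a process which satisfies* (ii) *and has the two vanishing properties stated in Theorem 1.*

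PROOF. Let $U\subset\Theta$ be a ball with center $\boldsymbol\theta_0$ and radius $r_0$, and take $\nu_*$ from Lemma 2 at $\boldsymbol\theta_0$. Put

$$q=1-e^{-1},\qquad C_1=\frac{\sqrt k\,LH}{\mu\lambda},\qquad\bar m=\min\Big\{\frac{\sqrt w}3,\ \frac{r_0}{2C_1}\Big\},\qquad c_2=\frac{q^2w}{2kL}.$$

*The processes.* Consider a finite or infinite list of components $(m_j,T_j,\nu_j^0,\nu_j^1)$, where $m_j>0$, $\sum m_j\le\bar m$, $T_j\ge2$, and $\nu_j^0,\nu_j^1$ are probability measures on $Q$. Take independent Poisson processes $\Pi,\Pi_1,\Pi_2,\dots$ on the line, with rate 1 for $\Pi$ and $1/(T_j-1)$ for $\Pi_j$. Let $\eta_j(\tau)=1$ if $\Pi_j$ has a point in $(\tau-T_j+1,\tau]$, and $\eta_j(\tau)=0$ otherwise. Then $P\{\eta_j(\tau)=1\}=q$.

Independently of all this, each point $\tau$ of $\Pi$ carries its own label and its own independent draws from all the measures named. The label is $*$ with probability $\frac12$, is $j$ with probability $m_j$, and is blank otherwise. The *value* of the point is, accordingly, its draw from $\nu_*$, its draw from $\nu_j^{\eta_j(\tau)}$, or the origin. Let $Z_t$ be the value of the last point of $\Pi$ in $(t-1,t]$, or the origin if there is no such point.

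This process is a shift-covariant function of independent marked Poisson processes, so it is stationary and ergodic. We have $P\{Z_t=0\}\ge e^{-1}$, whence

$$\operatorname{Var}\{(\mathbf u,\mathbf F_t)\}\ge e^{-1}E(\mathbf u,\mathbf F_t)^2\ge\frac{q(1-w)}{8ekH^2}\|\mathbf u\|^2\ge\lambda\|\mathbf u\|^2.$$

So $M$ is strongly convex with modulus $\mu\lambda$. For the empty list its minimum is at $\boldsymbol\theta_0$, because $\mathbf G_{\mathbf x}(0)=0$. Adding components of total weight $m$ changes $\operatorname{grad}M$ on $A$ by at most $\sqrt kLHm$, and so moves $\boldsymbol\theta$ by at most $C_1m$. Hence $\boldsymbol\theta\in U$ for every list, and (ii) holds.

Let $\mathcal G$ be generated by all points, labels and draws up to time 0. For $\rho\ge1$,

$$E\{D(Z_\rho)\mid\mathcal G\}-ED(Z_\rho)=\sum_jm_j\int D\,d(\nu_j^1-\nu_j^0)\int_{\rho-1}^\rho e^{\tau-\rho}\big(P\{\eta_j(\tau)=1\mid\mathcal G\}-q\big)\,d\tau.$$

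The terms with $T_j\le\rho$ vanish, so

$$p_D(\rho)\le\sum_{j:\,T_j>\rho}m_j\Big|\int D\,d(\nu_j^1-\nu_j^0)\Big|.\tag{7}$$

Moreover $\sigma_D^2\ge P\{D=0\}P\{D=1\}\ge e^{-1}qw/2\ge\bar m^2$. Thus (iii) holds whenever

$$\Big|\int D\,d(\nu_j^1-\nu_j^0)\Big|\le R^{\deg D}\varphi(T_j)\qquad\text{for all }j\text{ and }D.\tag{8}$$

*Adding one component.* Fix an estimator and a finite list with minimum point $\boldsymbol\theta'$. Take $\nu^0,\nu^1$ from Lemma 2 at $\boldsymbol\theta'$, and append either $(m,T,\nu^0,\nu^0)$ or $(m,T,\nu^0,\nu^1)$. The first choice leaves the minimum at $\boldsymbol\theta'$. The second makes $\|\operatorname{grad}M(\boldsymbol\theta')\|\ge q^2mw\Delta_{\boldsymbol\theta'}(\epsilon,n)$. Since the gradient has Lipschitz constant $kL$ on $A$, it moves the minimum by at least $2c_2m\Delta_{\boldsymbol\theta'}(\epsilon,n)$.

Couple the two processes by letting the first always use the draw from $\nu^0$. They coincide on $[0,T]$ if the new Poisson process has no point in $(-T,T]$. This event is independent of the first process and has probability at least $e^{-4}>1/55$. Consequently one of the two choices gives

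$$P\{\|\hat{\boldsymbol\theta}_T-\boldsymbol\theta\|\ge c_2m\Delta_{\boldsymbol\theta'}(\epsilon,n)\}\ge1/56.\tag{9}$$

Indeed, if (9) fails for the first choice, then for the second the probability is at least $\frac{55}{56}\cdot\frac1{55}$. Part (a) follows on starting from the empty list, with $m=\bar m$, $T=t$, $\epsilon=\varphi(t)$ and $n=\infty$.

*Adding infinitely many.* At stage $j$, first choose $m_j>0$ with

$$2^jm_j\le\bar m,\qquad2^jm_j\le\min\{10^{-3}/(T_l+1),\ r(T_l)/C_1\}\quad\text{for all }l<j.$$

Let $\boldsymbol\theta'\in U$ be the minimum point for the first $j-1$ components. Use $(\epsilon,n)=(\varphi(T_j),\infty)$ in case (b), and $(\epsilon,n)=(0,j)$ in case (c). In either case the hypothesis lets us choose $T_j\ge j+1$ so that

$$c_2m_j\Delta_{\boldsymbol\theta'}(\epsilon,n)\ge(j+1)r(T_j).$$

Append a component for which (9) holds.

The process of the complete list differs on $[0,T_j]$ from that of its first $j$ components only if some point in $(-1,T_j]$ has a label greater than $j$. This has probability at most $10^{-3}$. The two minimum points differ by at most $r(T_j)$. Since $\frac1{56}-10^{-3}>\frac1{60}$, we obtain (6). In case (b), Condition (iii) follows from (8).

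In case (c), inequality (7) shows that $p_D(\rho)=0$ for $\deg D\le n$ and $\rho\ge T^*=\max\{1,T_1,\dots,T_{n-1}\}$. Now consider a product of at most $n$ coordinates of the process, taken at arbitrary times. Given the Poisson processes, its expectation is a product of moments, of order at most $n$, of values of points. These moments do not change if $\nu_j^1$ is replaced by $\nu_j^0$ for all $j\ge n$. After that replacement, parts of the process separated by a gap longer than $T^*$ are independent. So the cumulants of order $n$ vanish when the times spread over more than $nT^*$. ∎

LEMMA 4. *Let $0<\omega<1$ and $\mathbf x\in\Theta$.*

(a) *Suppose that $W$ extends to $r\Lambda_R(\omega)$ with $|W'|\le J$ there, and that $B_{\mathbf x}\le\tau r$ with $\tau<1$. Then $\Delta_{\mathbf x}(\epsilon)\le CJ\epsilon^\omega$ for all $\epsilon>0$, where $C=C(R,\omega,\tau)$.*

(b) *Suppose that $\Delta_{\mathbf x}(\epsilon)\le J\epsilon^\omega$ for $0<\epsilon\le\epsilon_0$. Then $W$ extends to $B_{\mathbf x}\Lambda_R(\omega)$. On each compact subset $|W'|\le CJ$, where $C$ depends only on that subset and on $\mathbf x,R,\omega,\epsilon_0$.*

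PROOF. (a) For $\epsilon\ge1$ take $P=0$. Let $\epsilon<1$ and $g(z)=W'(rz)$. We construct a function $p$, holomorphic in $|z|<R$ and real on $(-1,1)$, with

$$|g-p|\le CJ\epsilon^\omega\ \text{ on }[-\tau,\tau],\qquad|p|\le CJ\epsilon^{\omega-1}\ \text{ on }|z|\le R\sqrt\tau.\tag{10}$$

If $R>1$, the function $u(\zeta)=g(\operatorname{sn}\zeta)$ is bounded by $J$ in $|\operatorname{Im}\zeta|<\omega d$, has period $4\varpi$, and is even about $\varpi$. Shifting the line of integration shows that its Fourier coefficient at frequency $\xi$ is at most $Je^{-\omega d|\xi|}$ in modulus. Retain only the frequencies $|\xi|\le d^{-1}\log(1/\epsilon)$. The error on the real line is at most $CJ\epsilon^\omega$, and the retained part is at most $CJ\epsilon^{\omega-1}$ in $|\operatorname{Im}\zeta|\le d$. The retained part has the same two symmetries as $u$. It therefore equals $p(\operatorname{sn}\zeta)$ for a holomorphic $p$, the singularities at $\pm1$ being removable.

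If $R=1$, use $u(\zeta)=(1-\tanh^2\zeta)\,g(\tanh\zeta)$, which is at most $CJe^{-2|\operatorname{Re}\zeta|}$ in modulus in $|\operatorname{Im}\zeta|<\omega d$. Its Fourier transform is at most $CJe^{-\omega d|\xi|}$. Truncate the inversion integral at the same frequency, substitute $\zeta=\operatorname{artanh}z$, and divide by $1-z^2$. This again gives (10).

By Cauchy's inequalities the Taylor coefficients of $p$ satisfy $\sum|p_n|(R\tau)^n\le CJ\epsilon^{\omega-1}$. The linear form $\ell=(z_0-(\mathbf x,\mathbf f))/r$ maps $Q$ into $[-\tau,\tau]$, and $[f_i\ell^n]\le R(R\tau)^n$. The partial sums of $-f_i\sum p_n\ell^n$ converge uniformly on $Q$, and using them as approximations to $G_{\mathbf x,i}=-f_ig(\ell)$ gives the bound.

(b) Restrict to the diagonal $z_0=v$, $f_i=\pm v$ of the cube, with the signs chosen so that $z_0-(\mathbf x,\mathbf f)=B_{\mathbf x}v$. This does not increase $[P]$, and $G_{\mathbf x,1}$ becomes $\pm g(v)$, where $g(v)=vW'(B_{\mathbf x}v)$. Taking $\epsilon=2^{-j}\epsilon_0$ we obtain polynomials $P_j$ in one variable with

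$$|g-P_j|\le CJ2^{-j\omega}\ \text{ on }[-1,1],\qquad|P_j|\le CJ2^{j(1-\omega)}\ \text{ on }|z|\le R.$$

(The constant term is controlled because $g(0)=0$.) The maximum principle, applied to $\log|P_{j+1}-P_j|$ in the slit disc, gives

$$|P_{j+1}(z)-P_j(z)|\le CJ2^{j(h(z)-\omega)}.$$

So the $P_j$ converge uniformly on each compact subset of $\Lambda_R(\omega)$, to an extension of $g$ bounded there by $CJ$. The extension vanishes at 0. Dividing by $z$ extends $W'$, and integrating in the star-shaped region extends $W$. ∎

PROOF OF THEOREM 1. If $W$ is a polynomial on $(-B,B)$, the components of $\mathbf G_{\boldsymbol\theta}$ are polynomials on $Q$, and Lemma 1 applies with $\alpha=2$.

Otherwise there is $r_1<B$ such that $W$ is not a polynomial on $(-r_1,r_1)$. Choose a ball $U\subset\Theta$ on which $B_{\mathbf x}>r_1$. For $\mathbf x\in U$, restriction to the diagonal used above shows that $G_{\mathbf x,1}$ is not a polynomial on $Q$. Its distance from each finite-dimensional space of polynomials is therefore positive, and Lemma 3(c) applies. ∎

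PROOF OF THEOREM 2. Put $\omega_0=\kappa/(2\beta)<1$. Assume (a), and choose $r$ with $B_{\boldsymbol\theta}<r<B$. Choose $\omega\in(\omega_0,1)$ with $h_{r/B}\,\omega<\omega_0$ and $\beta\omega\ne\frac12$. By (2), $r\Lambda_R(\omega)$ lies in a compact subset of $B\Lambda_R(\omega_0)$, so $W'$ is bounded on it. By Lemma 4(a) and (3), Lemma 1 applies with $\alpha=\beta\omega>\kappa/2$. This proves (b), and (b) implies (c).

Suppose that (a) fails. The connected regions $r\Lambda_R(\omega_0)$ increase to $B\Lambda_R(\omega_0)$ as $r\uparrow B$, so $W$ fails to extend to them for all $r$ near $B$. By Lemma 4(b), there is a ball $U\subset\Theta$ such that

$$\limsup_{\epsilon\to0}\epsilon^{-\omega_0}\Delta_{\mathbf x}(\epsilon)=\infty\qquad\text{for all }\mathbf x\in U.$$

Lemma 3(b), with $r(t)=t^{-\kappa/2}$, shows that (c) fails. ∎

**4. Applications to particular error criteria.** Consider first $W(e)=\frac12\mu e^2+(\sigma^2+e^2)^{1/2}$, $\sigma>0$, with $R=1$ and Sakrison's exponent $\beta=2$. This function is holomorphic off the rays $\pm i[\sigma,\infty)$ and has branch points at $\pm i\sigma$. By Theorem 2 the largest exponent $\kappa\le1$ which can be guaranteed is

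$$\kappa=\min\{1,\ (16/\pi)\arctan(\sigma/B)\}.$$

Thus the rate $1/t$ survives exactly when $\sigma\ge B\tan(\pi/16)$.

For the remaining results we use three classical facts [16].

- *Jackson's theorem.* If the $l$th derivative of a function is Hölder continuous with exponent $\alpha\in(0,1]$ on a compact interval, its best uniform approximation by polynomials of degree $n$ has error $O(n^{-l-\alpha})$.
- *Bernstein's growth inequality.* A polynomial of degree $n$ bounded by 1 on $[-1,1]$ is bounded by $(y+\sqrt{1+y^2})^n$ inside the ellipse with foci $\pm1$ and semiminor axis $y$.
- *Bernstein's derivative inequality.* The $m$th derivative of such a polynomial is at most $Cn^m$ in modulus on a given compact subset of $(-1,1)$.

THEOREM 3. *Let $W(e)-\frac12\mu e^2$ be either $|e|^{s+1}$, where $s>1$ is not an odd integer, or Huber's function with derivative $\max\{-\sigma,\min(e,\sigma)\}$, where $0<\sigma<B$. In the second case put $s=1$. Let $R\ge1$ and $K,\beta>0$. As $t\to\infty$, the errors $\underline b(t)$ and $\bar b(t)$ under* (ii) *and* (iii) *are both*

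- *of exact order $(\log t)^{-2s}$, if $\varphi(\rho)=K\rho^{-\beta}$;*
- *of exact order $t^{-2\beta s}$, if $\varphi(\rho)=K\exp(-\rho^\beta)$ and $\beta s<\frac12$;*
- *$O(1/t)$, if $\varphi(\rho)=K\exp(-\rho^\beta)$ and $\beta s>\frac12$.*

PROOF. Here constants may depend on $W$. By (3) and Lemmas 1 and 3(a), it suffices to prove, for small $\epsilon$, that $\Delta_{\mathbf x}(\epsilon)\le C\log^{-s}(1/\epsilon)$ uniformly on $\Theta$, and that the reverse inequality holds, with another constant, at some $\mathbf x\in\Theta$.

Approximate $W'(Bv)$ on $[-1,1]$ within $Cn^{-s}$ by a polynomial $\sum p_jv^j$ of degree $n$. By the growth inequality it is at most $C(5R)^n$ on $|v|=2R$, so $\sum|p_j|R^j\le C(5R)^n$. Substituting $v=(z_0-(\mathbf x,\mathbf f))/B$ and multiplying by $-f_i$ gives

$$\Delta_{\mathbf x}(\epsilon)\le C(n^{-s}+\epsilon(5R)^n).$$

The choice $n=\lfloor\log(1/\epsilon)/(2\log5R)\rfloor$ gives the upper bound.

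For the lower bound let $e_0$ be the singular point, $0$ or $\sigma$ respectively. Choose $\mathbf x\in\Theta$ with $B_{\mathbf x}>e_0$. There is $\mathbf f\in(-1,1)^k$ with $f_1\ne0$ such that $v_0=e_0+(\mathbf x,\mathbf f)$ lies in $(-1,1)$. Fix $r$ with $|v_0|<r<1$, and let $E_n$ be the error of best approximation of degree $n$ to $g(v)=G_{\mathbf x,1}(v,\mathbf f)$ on $[-r,r]$. Deleting the terms of degree greater than $n$ from a polynomial $P(v,\mathbf f)$ changes it there by at most $r^n[P]$. Hence

$$E_n\le\Delta_{\mathbf x}(\epsilon)\qquad\text{whenever }r^n\le\epsilon.\tag{11}$$

We bound $E_n$ below by the usual argument for inverse theorems. Fix an integer $m>s$ and let $P_n$ be the best approximant. Since $E_n\le Cn^{-s}$, the derivative inequality applied to $P_n-P_{\lfloor n/2\rfloor}$, $P_{\lfloor n/2\rfloor}-P_{\lfloor n/4\rfloor},\dots$ gives $|P_n^{(m)}|\le Cn^{m-s}$ near $v_0$.

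Near $v_0$, the function $g$ is a linear function plus a non-polynomial function which is positively homogeneous of degree $s$ in $v-v_0$. Some $m$th difference of the latter is nonzero. Contracting that difference toward $v_0$ by a small factor $\eta$ gives

$$c_3\eta^s\le2^mE_n+C\eta^mn^{m-s},\qquad c_3>0.$$

Taking $\eta$ to be a small fixed multiple of $1/n$ yields $E_n\ge c_4n^{-s}$ with $c_4>0$. Now apply (11) with $n=\lceil\log\epsilon/\log r\rceil$. ∎

So for these criteria no power in place of $\rho^{-2}$ in (iii) guarantees a power rate. We do not treat the borderline $\beta s=\frac12$. The last theorem returns to polynomial criteria and measures the cost of their degree, with $\mu$ and $L$ held fixed.

THEOREM 4. *Let $R=1$, $\mu<L$ and $\varphi(\rho)=K\rho^{-\beta}$, with $K>0$ and $\beta>\frac12$. Let $\underline C_N$ and $\bar C_N$ be the suprema of $t\,\underline b(t)$ and $t\,\bar b(t)$ over $t\ge2$ and over all polynomials $W$ of degree at most $N$ satisfying* (i). *Then*

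$$\lim_{N\to\infty}\underline C_N^{1/N}=\lim_{N\to\infty}\bar C_N^{1/N}=\big(y+\sqrt{1+y^2}\big)^2,\qquad y=\frac BH\tan\frac\pi{8\beta}.$$

PROOF. Write $\Phi(y)=y+\sqrt{1+y^2}$ and $\omega_0=1/(2\beta)$. Take $B<r<H$ and $\omega_0<\omega<1$, and put $l=\tan(\pi\omega/4)$. A point $u+iv$ of $\Lambda_1(\omega)$ satisfies $|v|<l$ and $u^2+v^2+|v|(1-l^2)/l<1$, hence $u^2+v^2/l^2<1$. So $r\Lambda_1(\omega)$ lies in the ellipse with foci $\pm H$ and semiminor axis $rl$. On that ellipse $|W'|\le LH\,\Phi(rl/H)^N$. Lemma 4(a) with $\tau=B/r$, together with (3) and Lemma 1, gives

$$\bar C_N\le C\,\Phi(rl/H)^{2N}.$$

Take $N$th roots, let $N\to\infty$, and then let $r\downarrow B$ and $\omega\downarrow\omega_0$.

For the lower bound let $n$ be the largest even integer not exceeding $N-2$, and let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. Define $W$ by $W(0)=W'(0)=0$ and

$$W''(e)=\mu+\tfrac12(L-\mu)\big(1+\mathcal T_n(e/H)\big).$$

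This satisfies (i). Fix $\mathbf x\in\Theta$. Lemma 3(a) gives $\Delta_{\mathbf x}(\epsilon)\le C\underline C_N^{1/2}\epsilon^{\omega_0}$ for $0<\epsilon\le K2^{-\beta}$. By Lemma 4(b) and Cauchy's inequality,

$$|W''(iv)|\le C\underline C_N^{1/2}\qquad\text{for each fixed }v\text{ with }0<v<B_{\mathbf x}\tan\frac\pi{8\beta},$$

where $C$ does not depend on $N$. Since $|\mathcal T_n(iv/H)|\ge\frac12\Phi(v/H)^n$, we have $\liminf\underline C_N^{1/N}\ge\Phi(v/H)^2$. Let $v$ increase to its limit, and then let $B_{\mathbf x}\uparrow B$. ∎

For $\beta=2$ the limit approaches $\tan^2(9\pi/32)\approx1.485$ as $B/H\to1$. The processes and polynomials in the lower bound then meet the restrictions of Section 4 of [14], with $K_2=K$ for every degree. So under those restrictions the constant in Sakrison's Theorem 2 must grow exponentially with $N$, whatever procedure is used. The matching upper bound assumes (iii) for all monomials, and we do not claim it when only those of degree at most $2N$ are controlled.
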